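\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{The possible limits of stochastic inertial dynamics with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inertial gradient system of a smooth convex function with Tikhonov parameter $\varepsilon(t)=t^{-r}$, damping $\delta\sqrt{\varepsilon(t)}$ and additive noise. If the noise decays fast, its trajectory converges to the minimizer of minimum norm. We ask which other points can be the limit. For a compact solution set $S\subset\R^d$ and square-integrable noise, the answer is a dichotomy. If $r\le\frac23$ or $S$ has an interior point, no other limit is possible. Otherwise, every point of $S$ is the almost sure limit, from all initial data, for a suitable objective with solution set $S$ and a suitable noise. This happens already in the plane. In a Hilbert space, at the noise level $\|\sigma\|_{HS}^2=2\delta\theta\varepsilon^{3/2}$, every limit $\bar x$ satisfies $\sup_{z\in S}\langle\bar x,\bar x-z\rangle\le\theta$. If $S$ has infinite codimension, this inequality describes the possible limits in $S$ exactly.
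\end{abstract}

\section{Introduction}

Let $\HH$ be a separable real Hilbert space. We are concerned with the problem $\min_{x\in\HH}f(x)$ under the assumption
\begin{align}\tag{A}\label{A}
f:\HH\to\R\ \text{is convex with Lipschitz continuous gradient, and}\ S:=\argmin f\neq\emptyset .
\end{align}
We normalize $\min f=0$ and write $x^*$ for the element of $S$ of minimum norm. Schindler~\cite{schindler} studied the system
\begin{align}\tag{S-TRIGS}\label{STRIGS}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\delta\sqrt{\varepsilon(t)}Y(t)-\nabla f(X(t))-\varepsilon(t)X(t)\big)dt+\sigma(t)dW(t)\\
X(t_0)=X_0,\ Y(t_0)=Y_0 .
\end{cases}
\end{align}
Throughout, $\delta>0$, $t_0>0$ and $\varepsilon(t)=t^{-r}$ with $0<r<2$. The process $W$ is a cylindrical Brownian motion on $\HH$, the data $X_0,Y_0,\sigma$ are deterministic, and $\|\sigma\|_{HS}$ is locally square-integrable. The drift is Lipschitz, so there is a unique strong solution, and it has finite moments.

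The standing assumption of~\cite{schindler} is that $\sigma$ is square-integrable on $[t_0,+\infty)$. Almost sure convergence to $x^*$, with $f(X(t))=\mathcal O(\varepsilon(t))$, is obtained there under the much stronger condition that $t^r\exp(ct^{1-r/2})\|\sigma(t)\|_{HS}^2$ is integrable for a certain $c>0$. One might expect that more noise can only prevent convergence, so that a trajectory which does converge has found $x^*$. We therefore ask: \emph{can the trajectory converge to a wrong minimizer, and if so, to which ones?}

The answer involves the two quantities
\begin{align*}
\Gamma(x):=\sup_{z\in S}\langle x,x-z\rangle,\qquad
\Theta(\sigma):=\liminf_{t\to+\infty}\frac{\int_{t_0}^t\|\sigma(\tau)\|_{HS}^2\,\varepsilon(\tau)^{-1}d\tau}{2\delta\int_{t_0}^t\sqrt{\varepsilon(\tau)}\,d\tau}.
\end{align*}
The first is the Frank--Wolfe gap of the problem $\min_S\frac12\|\cdot\|^2$. It satisfies $\Gamma(x^*)=0$ and $\Gamma(x)\ge\|x-x^*\|^2$ on $S$. In Section~\ref{sec:general} we show that every limit $\bar x$ lies in $S$ and satisfies $\Gamma(\bar x)\le\Theta(\sigma)$. In Section~\ref{sec:critical} we prove the converse for solution sets of infinite codimension. In those examples $f(X(t))=o(\varepsilon(t))$, so the function values give no warning. In Section~\ref{sec:rankone} we show that a noise of rank one and size $t^{-\mu}$, with $\mu$ slightly below $\frac{3r}4$, can produce any limit $\bar x\in S$ with $\Gamma(\bar x)<+\infty$ as soon as $S$ lies in a hyperplane. This noise is square-integrable when $r>\frac23$. The resulting classification is Theorem~\ref{thm:class}.

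The deterministic system
\begin{align*}
\ddot x(t)+\delta\sqrt{\varepsilon(t)}\dot x(t)+\nabla f(x(t))+\varepsilon(t)x(t)=0
\end{align*}
is due to Attouch and L\'aszl\'o~\cite{AL}. Its trajectories converge strongly to $x^*$ for all $\delta>0$ and $0<r<2$ by~\cite[Theorem 3]{ABCR}. Our energy functions are modifications of those in~\cite{AL,ABCR,schindler}. For the first order system
\begin{align*}
dX(t)=-\big(\nabla f(X(t))+\varepsilon(t)X(t)\big)dt+\sigma(t)dW(t)
\end{align*}
with slowly vanishing $\varepsilon$, square-integrable noise does not affect the selection of $x^*$. This was proved in~\cite[Theorem 4.1]{MFA} under a condition on the Tikhonov path, which was removed in finite dimension in~\cite[Section 6]{GPS}. See~\cite{KWD} for discrete time. Our results show that the inertial analogue of these theorems is false for every $r>\frac23$.

The underlying mechanism is known in other settings. Fast oscillations across a stiff constraint exert a force along it. This force is described by an adiabatic invariant in the work of Rubin and Ungar~\cite{RU} and by a logarithmic potential in that of Fixman~\cite{Fixman}; Reich~\cite{Reich} treats Langevin dynamics. A logarithmic volume term also arises from symmetry in~\cite{MSV}. In machine learning, the corresponding drift towards flat minimizers is analysed in~\cite{BGVV,LWA} and, with momentum, in~\cite{CCG}, where the balance between the noise variance and the cube of the damping already appears. We borrow the adiabatic invariant and the logarithmic potential from this literature, which derives effective equations of motion. What we add is almost sure convergence as $t\to+\infty$ against the pull of the Tikhonov term, and the exact restrictions that convexity places on the limit. To our knowledge, neither has been obtained before.

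\section{Results for a general diffusion term}\label{sec:general}

All proofs use the time $s=t^{1-r/2}/(1-\frac r2)$, for which $ds=\sqrt{\varepsilon}\,dt$. From now on, dots denote derivatives with respect to $s$. Set
\begin{align*}
m:=\frac{2r}{2-r},\qquad \beta:=\frac1\varepsilon=\big((1-\tfrac r2)s\big)^m,\qquad \gamma:=\delta-\frac m{2s},\qquad V:=\sqrt\beta\,Y,\qquad\Sigma:=\beta^{3/4}\sigma .
\end{align*}
With a new cylindrical Brownian motion $B$, the system~\eqref{STRIGS} becomes
\begin{align}\label{eq:resc}
dX=Vds,\qquad dV=-\big(\gamma V+\beta\nabla f(X)+X\big)ds+\Sigma\,dB .
\end{align}
Moreover, $\int\|\sigma\|_{HS}^2dt=\int\|\Sigma\|^2_{HS}\beta^{-1}ds$ and $\Theta(\sigma)=\liminf_{s\to+\infty}\frac1{2\delta s}\int^s\|\Sigma\|_{HS}^2$.

For $z\in S$ and $0<\lambda<\delta$, consider the energy
\begin{align*}
\mathcal E:=\beta f(X)+\tfrac12\|X\|^2+\tfrac12\|V\|^2+\lambda\langle V,X-z\rangle+\tfrac{\lambda\gamma}2\|X-z\|^2 .
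\end{align*}
For large $s$, it dominates a positive multiple of $\beta f(X)+\|X\|^2+\|V\|^2$. By It\^o's formula, its martingale part is $\int\langle V+\lambda(X-z),\Sigma\,dB\rangle$ and its drift is
\begin{align}\label{eq:drift}
\tfrac ms\beta f(X)-(\gamma-\lambda)\|V\|^2-\lambda\langle\beta\nabla f(X)+X,X-z\rangle+\tfrac{\lambda\dot\gamma}2\|X-z\|^2+\tfrac12\|\Sigma\|_{HS}^2 .
\end{align}

\begin{thm}\label{thm:nec}
Assume~\eqref{A}. Almost surely, if $X(t)$ converges strongly to a (possibly random) point $\bar x$, then
\begin{enumerate}[(i)]
\item $\bar x\in S$, and $\langle\bar x,d\rangle\ge0$ for every recession direction $d$ of $S$;
\item $\bar x=x^*$ if $S$ has an interior point;
\item $\Gamma(\bar x)\le\Theta(\sigma)$;
\item $\bar x=x^*$ if $\sigma$ is square-integrable and $r\le\frac23$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $0\le\chi\in C_c^\infty(0,1)$ with integral $1$ and put $\chi_n=\chi(\cdot-n)$. Integration by parts in~\eqref{eq:resc} gives
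\begin{align*}
\int\chi_n\big(\beta\nabla f(X)+X\big)ds=\int\Big(\frac d{ds}(\gamma\chi_n)-\ddot\chi_n\Big)X\,ds+N_n,\qquad N_n:=\int\chi_n\Sigma\,dB .
\end{align*}
The kernel on the right is bounded and has integral zero, so that term tends to $0$ if $X$ converges. For fixed $d\in\HH$, the variables $\langle N_n,d\rangle$ are independent and symmetric, hence a.s.\ nonpositive infinitely often. Therefore, a.s.\ on the event of convergence,
\begin{align}\label{eq:test}
\liminf_{s\to+\infty}\,\beta\langle\nabla f(X),d\rangle+\langle\bar x,d\rangle\le0
\end{align}
for all $d$ in any prescribed countable set. We choose this set dense in $\HH$ and containing a dense subset of the negative of the recession cone of $S$.

(i) Since $\beta\to+\infty$, \eqref{eq:test} forces $\nabla f(\bar x)=0$. If $-d$ is a recession direction of $S$, then $\langle\nabla f,d\rangle\ge0$ everywhere, and~\eqref{eq:test} gives $\langle\bar x,d\rangle\le0$.

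(ii) If $\bar x-d$ is interior to $S$, then eventually $X-d\in S$, so that $\langle\nabla f(X),d\rangle\ge0$ by monotonicity. Hence $\langle\bar x,d\rangle\le0$. By density, $\Gamma(\bar x)\le0$.

(iii) Suppose that $\Theta(\sigma)<+\infty$. Fix $z\in S$ and set
\begin{align*}
P:=\langle X,X-z\rangle+\tfrac12\|z\|^2=\tfrac12\|X\|^2+\tfrac12\|X-z\|^2\ge0 .
\end{align*}
Because $\langle\nabla f(X),X-z\rangle\ge f(X)$, the drift~\eqref{eq:drift} is at most $-\lambda(1-\dot\gamma)P+\frac\lambda2\|z\|^2+\frac12\|\Sigma\|_{HS}^2$ for large $s$. Let $A$ be an event determined by the process up to some finite time. For all large $s_1$ and $s>s_1$,
\begin{align*}
\lambda(1-\dot\gamma(s_1))\,\mathbb E\Big(1_A\int_{s_1}^sP\Big)\le\mathbb E(\mathcal E(s_1))+\mathbb P(A)\Big(\frac\lambda2\|z\|^2s+\frac12\int_{s_1}^s\|\Sigma\|_{HS}^2\Big).
\end{align*}
Divide by $s$ and apply Fatou's lemma. Letting then $s_1\to+\infty$ and $\lambda\to\delta$, we obtain
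\begin{align*}
\mathbb E\big(1_A\liminf_{s\to+\infty}P\big)\le\mathbb P(A)\big(\tfrac12\|z\|^2+\Theta(\sigma)\big).
\end{align*}
By the monotone class theorem, this extends to all events in the $\sigma$-algebra generated by the process. Thus $\liminf\langle X,X-z\rangle\le\Theta(\sigma)$ a.s. Now let $z$ run through a countable dense subset of $S$.

(iv) Here $m\le1$, so $\int^\infty\|\Sigma\|_{HS}^2s^{-1}ds<+\infty$. Kronecker's lemma gives $\Theta(\sigma)=0$, and (iii) applies.
\end{proof}

\section{A diffusion term of critical size}\label{sec:critical}

Let $\HH=\HH_0\oplus\mathcal N$ with $\dim\mathcal N=\infty$, and write $X=(x,y)$, $V=(v,w)$. Let $P_k$ be the projection onto the span of the first $k$ vectors of an orthonormal basis of $\mathcal N$. For $\theta>0$ we choose
\begin{align}\label{eq:noise}
\Sigma(s):=\sqrt{2\delta\theta/k(s)}\,P_{k(s)},\qquad k(s):=\lceil s^2\rceil+1 .
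\end{align}
Then $\|\sigma\|_{HS}^2=2\delta\theta\varepsilon^{3/2}$ and $\Theta(\sigma)=\theta$. We first show that this noise adds a logarithmic barrier to the regularized problem.

\begin{prop}\label{prop:track}
Let $f(x,y)=\hat f(x,\|y\|)$ satisfy~\eqref{A}, and let $\Sigma$ be given by~\eqref{eq:noise}. Denote by $q_s=(x_s,\rho_s)$ the minimizer of
\begin{align*}
U_s(q):=\beta(s)\hat f(q)+\Phi(q),\qquad\Phi(q):=\tfrac12\|q\|^2-\theta\log\rho,\qquad q=(x,\rho)\in\HH_0\times(0,+\infty).
\end{align*}
Then $q_s$ and $\beta\hat f(q_s)$ are bounded. For all initial data, almost surely,
\begin{align*}
\|(x,\|y\|)-q_s\|\to0\qquad\text{and}\qquad\beta f(X)-\beta\hat f(q_s)\to0\qquad\text{as }s\to+\infty .
\end{align*}
\end{prop}

\begin{proof}
\emph{The curve $q_s$.} By symmetry and convexity, $\hat f$ has a minimizer $q^0=(z,0)$. From $\nabla U_s(q_s)=0$ we get
\begin{align*}
0\le\beta\hat f(q_s)\le\beta\langle\nabla\hat f(q_s),q_s-q^0\rangle=\theta-\langle q_s,q_s-q^0\rangle,
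\end{align*}
which gives both bounds. Strong convexity yields $\|q_s-q_{s'}\|\le|\beta(s)-\beta(s')|\,\|\nabla\hat f(q_{s'})\|$, so $q_s$ is locally Lipschitz. Since $\nabla\hat f(q_s)=-\nabla\Phi(q_s)/\beta$, monotonicity of $\nabla\hat f$ gives almost everywhere
\begin{align*}
\|\dot q_s\|^2+\theta(\dot\rho_s/\rho_s)^2\le\tfrac ms\big(\langle q_s,\dot q_s\rangle-\theta\dot\rho_s/\rho_s\big).
\end{align*}
Hence $\|\dot q_s\|\le C/s$.

\emph{Polar coordinates.} The force acting on $y$ is parallel to $y$. Therefore $L:=\|y\|^2\|w\|^2-\langle y,w\rangle^2$ satisfies
\begin{align*}
dL=\big(-2\gamma L+2\delta\theta\|y\|^2-\|\Sigma y\|^2\big)ds+2\big\langle\|y\|^2w-\langle y,w\rangle y,\Sigma\,dB\big\rangle .
\end{align*}
If $L$ vanishes on an interval, then so does the stochastic integrand, and hence so do $y$ and $w$. This contradicts the positive quadratic variation of $w$. Thus a.s.\ $L(s_1)>0$ for arbitrarily large rational $s_1$. It suffices to fix a large $s_1$ and to argue on the event $\{L(s_1)>0\}$.

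Up to the next zero of $L$, define
\begin{align*}
\rho=\|y\|,\quad\hat y=y/\rho,\quad w_\perp=w-\langle\hat y,w\rangle\hat y,\quad\kappa=\|w_\perp\|^2/\theta,\quad q=(x,\rho),\quad R=\rho/\rho_s .
\end{align*}
Then $\dot\rho=\langle\hat y,w\rangle$, and It\^o's formula gives
\begin{align*}
d\dot q&=\Big(-\gamma\dot q-\nabla U_s(q)+\big(0,\theta(\kappa-1)/\rho\big)\Big)ds+\big(0,\langle\hat y,\Sigma\,dB\rangle\big),\\
d\kappa&=\big(2\delta-2\gamma\kappa-2\kappa\dot\rho/\rho-\|\Sigma\hat y\|^2/\theta\big)ds+\tfrac2\theta\langle w_\perp,\Sigma\,dB\rangle .
\end{align*}

\emph{The energy.} Let $h(a)=a-1-\log a$, $\lambda=\delta/2$, $D=U_s(q)-U_s(q_s)$, and
\begin{align*}
\mathcal G:=D+\tfrac12\|\dot q\|^2+\lambda\langle\dot q,q-q_s\rangle+\tfrac{\lambda\gamma}2\|q-q_s\|^2+\tfrac\theta2h(\kappa).
\end{align*}
The function $\beta\hat f+\frac12\|\cdot\|^2$ is $1$-strongly convex and has gradient $(0,\theta/\rho_s)$ at $q_s$. It follows that
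\begin{align}\label{eq:D}
D\ge\tfrac12\|q-q_s\|^2+\theta h(R),\qquad\langle\nabla U_s(q),q-q_s\rangle\ge D+\theta h(1/R).
\end{align}
In the drift of $\mathcal G$, the two terms $\pm\theta(\kappa-1)\dot\rho/\rho$ cancel. As $\|\Sigma\|_{op}^2\le C/s^2$, the drift is at most
\begin{align*}
-(\gamma-\lambda)\|\dot q\|^2-\delta\theta\frac{(\kappa-1)^2}\kappa+\lambda\Big[\theta(\kappa-1)\Big(1-\frac1R\Big)-\langle\nabla U_s(q),q-q_s\rangle\Big]+\mathcal R,
\end{align*}
where
\begin{align*}
\mathcal R=\frac ms\beta\big(\hat f(q)-\hat f(q_s)\big)-\lambda\langle\dot q+\gamma(q-q_s),\dot q_s\rangle+\frac{\lambda\dot\gamma}2\|q-q_s\|^2+\frac{m\theta}{2s}(\kappa-1)+\frac C{s^2}\Big(1+\frac1\kappa\Big).
\end{align*}
By~\eqref{eq:D} and the identity $(\kappa-1)(1-1/R)=h(\kappa)+h(1/R)-h(\kappa/R)$, the square bracket is at most $\theta h(\kappa)-D$. Moreover, $h(\kappa)\le h(\kappa)+h(1/\kappa)=(\kappa-1)^2/\kappa$.

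Put $\Delta=\|\dot q\|^2+D+(\kappa-1)^2/\kappa$. Convexity of $\Phi$ gives
\begin{align*}
\beta(\hat f(q)-\hat f(q_s))\le D+\|q_s\|\|q-q_s\|+\theta|R-1| .
\end{align*}
Together with $|a-1|\le C(h(a)+\sqrt{h(a)})$ and $1/\kappa\le2+\Delta$, this shows $\mathcal R\le C(\Delta+\sqrt\Delta)/s+C/s^2$. So, for $s_1$ large and some $c>0$, the drift of $\mathcal G\geq0$ is at most $-c\,\mathcal G+C/s^2$.

In particular, $\mathcal G+C/s$ is a nonnegative local supermartingale, and it cannot explode. On the other hand, $\mathcal G$ would tend to $+\infty$ at a zero of $L=\theta\kappa R^2\rho_s^2$, by~\eqref{eq:D}. Hence $L$ stays positive. By Theorem~\ref{thm:RS}, $\mathcal G$ converges and is integrable, so $\mathcal G\to0$ a.s. Thus $D\to0$, $\|q-q_s\|\to0$ and $R\to1$. These imply $\Phi(q)-\Phi(q_s)\to0$, and the last claim follows.
\end{proof}

We can now prove the converse of Theorem~\ref{thm:nec}(iii).

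\begin{thm}\label{thm:crit}
Let $S\subset\HH$ be nonempty, closed and convex, with $\mathcal N:=S^\perp$ infinite-dimensional. Let $\theta>0$, let $\bar x\in S$ satisfy $\Gamma(\bar x)\le\theta$, and take the noise~\eqref{eq:noise}. Then there is a function $f$ satisfying~\eqref{A} with $\argmin f=S$ such that, for all initial data,
\begin{align*}
X(t)\to\bar x\ \text{strongly}\qquad\text{and}\qquad f(X(t))=o(\varepsilon(t))\qquad\text{a.s. as }t\to+\infty .
\end{align*}
\end{thm}

\begin{proof}
The hypothesis says precisely that the affine function $g(x):=1+\langle\bar x,x-\bar x\rangle/\theta$ is nonnegative on $S$. Hence the closed convex sets
\begin{align*}
C_j:=\{(x,y):\ x\in S,\ j\|y\|\le g(x)\},\qquad j\ge1,
\end{align*}
decrease to $S$. The function $f:=\frac12\sum_{j\ge1}2^{-j}\dist(\cdot,C_j)^2$ is convex, has a $1$-Lipschitz gradient, vanishes exactly on $S$, and depends on $y$ only through $\|y\|$. By Proposition~\ref{prop:track}, it remains to show that $q_s\to(\bar x,0)$ and $\beta\hat f(q_s)\to0$.

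Let $n=\lceil\log_2\beta\rceil$ and $n'=n-\lceil\sqrt n\rceil$. Since $\beta\hat f(q_s)$ is bounded, points $(x_s,y)$ with $\|y\|=\rho_s$ are at distance $\mathcal O(2^{-\sqrt n/2})=o(1/n)$ from $C_{n'}$. As $x_s$ is bounded and $n/n'\to1$, we get $n\rho_s\le g(x_s)+o(1)$. In particular, $\rho_s\to0$.

A point $(\bar x,y)$ with $\|y\|=1/n$ lies in $C_j$ for $j\le n$, and within distance $1/n$ of every $C_j$. Hence $\beta\hat f(\bar x,1/n)\le n^{-2}$. The inequality $U_s(q_s)\le U_s(\bar x,1/n)$ now gives
\begin{align*}
\beta\hat f(q_s)+\tfrac12\|x_s\|^2-\tfrac12\|\bar x\|^2\le\theta\log(n\rho_s)+o(1)\le\theta(n\rho_s-1)+o(1)\le\langle\bar x,x_s-\bar x\rangle+o(1).
\end{align*}
This means that $\beta\hat f(q_s)+\frac12\|x_s-\bar x\|^2\to0$.
\end{proof}

\section{A diffusion term of rank one}\label{sec:rankone}

In the previous section, the noise was spread over so many directions that the transverse energy became deterministic. With a single direction, this energy keeps fluctuating and repeatedly comes close to zero. We therefore let it act as a one-sided wall, and show that the trajectory rarely meets the wall at such moments.

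\begin{thm}\label{thm:one}
Let $S\subset\HH$ be nonempty, closed, convex and contained in an affine hyperplane with unit normal $\mathbf n$. Let $\bar x\in S\setminus\{x^*\}$ satisfy $\Gamma(\bar x)<+\infty$. Then there are a function $f$ satisfying~\eqref{A} with $\argmin f=S$ and a number $\mu_0<\frac{3r}4$ with the following property. If
\begin{align*}
\sigma(t)=t^{-\mu}\,\mathbf n\otimes\mathbf n\qquad\text{with}\qquad\mu_0<\mu<\tfrac{3r}4,
\end{align*}
then, for all initial data, $X(t)\to\bar x$ strongly almost surely.
\end{thm}

\begin{proof}
\textbf{Step 1: the objective.} Write points of $\HH$ as $x+(y_0+y)\mathbf n$ with $x\perp\mathbf n$, where $y_0$ is chosen so that $S=S_0+y_0\mathbf n$ with $S_0\subset\mathbf n^\perp$. Let $\bar x=\bar x_0+y_0\mathbf n$. Since $\bar x\ne x^*$, we have $\bar x_0=\ell\mathbf e$ with $\ell>0$ and $\|\mathbf e\|=1$. Set
\begin{align*}
u:=\langle\mathbf e,x-\bar x_0\rangle,\qquad a:=\max(-u,0),\qquad\omega(u):=\sqrt{1+c_0a^p},\qquad p:=96j .
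\end{align*}
The integer $j\ge1$ depends only on $\delta$ and is fixed in Step 2. Let $d_S$ be the distance to $S$. On $\{d_S\le3\}$ we have $a\le3+\Gamma(\bar x)/\ell$, and we take $c_0>0$ such that $c_0a^p\le\frac13$ there. Define
\begin{align*}
\tilde f:=f_0(x)+\tfrac12\omega(u)^2y^2,\qquad f_0(x):=\exp\big(-6/\dist(x,S_0)\big),
\end{align*}
with $f_0=0$ on $S_0$. On $\{d_S\le3\}$, the function $\tilde f$ is convex. Indeed, $d\mapsto\exp(-6/d)$ is increasing and convex on $[0,3]$, and the Hessian of $\frac12\omega^2y^2$ in $(u,y)$ is positive semidefinite when $c_0a^p\le\frac{p-1}{p+1}$. On the same set, $0\le\tilde f\le7$, and $\nabla\tilde f$ is bounded and Lipschitz.

Let $\chi$ be smooth and convex, with $\chi(b)=0$ for $b\le-1$ and $\chi(b)=b$ for $b\ge1$. Put
\begin{align*}
f:=\tilde f+\chi\big(3(d_S^2-1)-\tilde f\big)\ \text{ on }\{d_S\le3\},\qquad f:=3(d_S^2-1)\ \text{ on }\{d_S\ge2\}.
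\end{align*}
The two formulas agree on the overlap. The map $(b_1,b_2)\mapsto b_1+\chi(b_2-b_1)$ is convex and nondecreasing in each variable, so $f$ satisfies~\eqref{A}. Moreover, $f=\tilde f$ on $\{d_S\le\frac12\}$, and $f$ is bounded away from zero elsewhere. Hence $\argmin f=S$. Distinguishing whether $\dist(x,S_0)$ exceeds $3/\log\beta$, we also find, for large $s$,
\begin{align}\label{eq:flat}
\beta\|\nabla f_0\|\le1+\beta f_0\log^2\beta .
\end{align}

\textbf{Step 2: preliminary estimates.} We have $\Sigma=\sqrt{8\delta T}\,\mathbf n\otimes\mathbf n$, where $T$ is a constant multiple of $s^\alpha$ and $\alpha=(3r-4\mu)/(2-r)$. We must prove convergence for all sufficiently small $\alpha\in(0,\min(1,m))$. Put
\begin{align*}
\nu:=T^{-1/(100p)} .
\end{align*}
We use $\lesssim$ for inequalities up to a constant. For quantities attached to times or intervals in $[s,2s]$, we write $P\prec P'$ if, almost surely and for each $\eta>0$, $P\le s^\eta P'$ for all large $s$, uniformly in these times and intervals. On $[s,2s]$, the functions $T$ and $\nu$ change only by bounded factors.

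Take $\lambda=\delta/2$ and $z=x^*$ in $\mathcal E$. Its drift~\eqref{eq:drift} is at most $-c\,\mathcal E+CT$, and its quadratic variation has density at most $CT\mathcal E$. For each integer $n\geq1$, the drift of $\mathcal E^n/(s^2T^n)$ is therefore at most $C_n/s^2$. Theorem~\ref{thm:RS} gives $\mathcal E\prec T$. Hence $f(X)\to0$ and $y\to0$, and eventually $d_S(X)<\frac12$. We consider only such times, and set stochastic integrands to zero where $d_S(X)\ge\frac12$.

Write $V=v+w\mathbf n$ and introduce the transverse energy, its oscillating part and the action:
\begin{align*}
E:=\tfrac12(w^2+\beta\omega^2y^2),\qquad\Xi:=\tfrac12(w^2-\beta\omega^2y^2),\qquad J:=E/\omega .
\end{align*}
With $B$ now a scalar Brownian motion, we have
\begin{align}
\dot v&=-\gamma v-\beta\nabla f_0(x)-x+F\mathbf e,\qquad F:=\tfrac{c_0p}2\beta y^2a^{p-1}=-(E-\Xi)\frac{\omega'(u)}{\omega}\ge0,\label{eq:v}\\
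dE&=\Big(4\delta T-\gamma(E+\Xi)+\Big(\frac m{2s}+\frac{\dot\omega}\omega\Big)(E-\Xi)-(y+y_0)w\Big)ds+\sqrt{8\delta T}\,w\,dB,\label{eq:E}\\
d(yw)&=\big(2\Xi-\gamma yw-(y+y_0)y\big)ds+\sqrt{8\delta T}\,y\,dB .\label{eq:yw}
\end{align}
Call an It\^o process $\Psi$ \emph{tame} if $\Psi$, its drift and its diffusion coefficient are $\prec T^k$ in absolute value, with $k$ independent of $\alpha$. Note that $|y|\prec\sqrt{T/\beta}$ and $|w|\prec\sqrt T$. Integrate by parts, using~\eqref{eq:yw} and $(y+y_0)w=\frac d{ds}(\frac12y^2+y_0y)$, and apply Lemma~\ref{lem:mart}. For tame $\Psi$ and intervals $I\subset[s,2s]$, this gives
\begin{align}\label{eq:avg}
\Big|\int_I\Psi\,\Xi\Big|+\Big|\int_I\Psi\,(y+y_0)w\Big|\prec(1+|I|)\,T^{k+1}\big(\beta^{-1/2}+s^{-1/2}\big)\prec(1+|I|)\,T^{-j-2}.
\end{align}
Only finitely many tame processes occur below, and we take $\alpha$ so small that the second inequality holds for all of them.

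The tangential energy is
\begin{align*}
H:=\beta f_0(x)+\ell u+\tfrac{1+\lambda\gamma}2\|x-\bar x_0\|^2+\tfrac12\|v\|^2+\lambda\langle v,x-\bar x_0\rangle,\qquad H_+:=H+\ell a .
\end{align*}
Up to constants depending on $\delta$, the quantity $H_+$ is comparable to $\beta f_0+\ell\max(u,0)+\|x-\bar x_0\|^2+\|v\|^2$. So it suffices to prove $H_+\to0$. Computing as in~\eqref{eq:drift}, we obtain for large $s$
\begin{align}\label{eq:H}
\dot H\le-c_1H+\lambda\ell a+F(\dot u-\lambda a),
\end{align}
where $c_1\in(0,\lambda]$ depends only on $\delta$. We fix $j$ with $c_1j/2\ge6\delta+1$. By~\eqref{eq:flat}--\eqref{eq:E}, the processes $u,\dot u,H,J$ are tame.

\textbf{Step 3: the tangential energy is small at arbitrarily late times.} Let $Q:=H+J(\omega-1)+\nu$. If $J\ge T/2$, Young's inequality gives $\ell a-\frac12J(\omega-1)\le CT^{-1/(p-1)}\le\nu/2$. In this region, therefore,
\begin{align}\label{eq:Q}
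Q\ge H_++\tfrac12J(\omega-1)+\tfrac\nu2,\qquad\xi:=J(\omega-1)/Q\in[0,2].
\end{align}
We claim that a.s.\ there are arbitrarily large times at which $J>T$ and $Q<2\delta\nu/c_1$. Consider the event on which this fails, and define
\begin{align*}
Z:=(J/T-1)^6Q^{-j}\ \text{ if }J>T,\qquad Z:=0\ \text{ otherwise}.
\end{align*}
This is a $C^5$ function of $(s,J,H,u)$, and it is tame by~\eqref{eq:Q}. Substitute $w^2=E+\Xi$ and~\eqref{eq:v} in its drift. Then $\Xi$ and $(y+y_0)w$ appear with tame coefficients. We omit these terms for the moment and bound the rest from below where $J>T$.

After this omission, $F$ is replaced by $-J\omega'$. Note that $-a\omega'\ge\frac p2(\omega-1)$. By~\eqref{eq:H}, the derivative of $Q$ with $J$ held fixed is at most
\begin{align*}
-c_1H+\lambda\ell a-\tfrac{\lambda p}2J(\omega-1)\le-c_1Q+\delta\nu-\tfrac{\delta p}8J(\omega-1)\le-\big(\tfrac{c_1}2+12\delta j\xi\big)Q .
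\end{align*}
By~\eqref{eq:E}, the motion of $J$ contributes the operator
\begin{align*}
\frac{4\delta T}{\omega J}(J\partial_J)^2-\Big(\delta-\frac ms\Big)J\partial_J .
\end{align*}
Put $\zeta:=6J/(J-T)>6$. Then $J\partial_JZ=(\zeta-j\xi)Z$, $\zeta^2T/J=\zeta(\zeta-6)$, and
\begin{align*}
(J\partial_J)^2Z\ge\big((\zeta-j\xi)^2-\zeta^2/6-j\xi\big)Z\ge\big(\zeta^2/3-3j^2\xi\big)Z .
\end{align*}
The time dependence of $T$ in the factor $(J/T-1)^6$ contributes $-\frac\alpha s\zeta Z$. Since $1\le\omega\le\frac43$ and $\alpha\le m$, the sum of these contributions is at least
\begin{align*}
\Big(\frac{c_1j}2+12\delta j^2\xi+\delta\zeta(\zeta-6)-12\delta j^2\xi-\delta\zeta\Big)Z\ge\Big(\frac{c_1j}2-6\delta\Big)Z\ge Z .
\end{align*}
Integrate over $[s,2s]$. The omitted terms are controlled by~\eqref{eq:avg} and the martingale by Lemma~\ref{lem:mart}, so
\begin{align*}
\frac1s\int_s^{2s}Z\prec T^{-j-2}.
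\end{align*}
Integrating the equation for $J/T$ in the same way gives $\frac1s\int_s^{2s}J/T\ge3-o(1)$. By Jensen's inequality and $Q\prec T$, we get $T^{-j}\prec\frac1s\int_s^{2s}Z$. This contradiction proves the claim.

By~\eqref{eq:Q}, we may thus pick, pathwise, an arbitrarily large time $s_*$ at which
\begin{align}\label{eq:start}
E>T,\qquad H_++E\log\omega\lesssim\nu,\qquad a\lesssim\nu^{100}.
\end{align}
Let $s^*\le+\infty$ be the first later time at which $H_+=1$. In Steps 4, 5 and 7, all times lie between $s_*$ and $s^*$, and all estimates are uniform in the choice of $s_*$.

\textbf{Step 4: the wall is never weak for long.} Before $s^*$, the quantities $x$, $v$ and $\beta f_0$ are bounded. By~\eqref{eq:flat} and~\eqref{eq:v},
\begin{align}\label{eq:u}
|\ddot u-F|\le\Lambda:=C\log^2s,\qquad\text{and hence}\qquad\int_IF\prec1\quad\text{if }|I|\le1 .
\end{align}
Let $I=[\tau_1,\tau_1+h]$ with $\frac1{2T}\le h\le1$. Recall that $|\Xi|\le E\prec T$. By~\eqref{eq:E} and Lemma~\ref{lem:mart},
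\begin{align*}
\Big|E(\tau)-E(\tau_1)-4\delta\int_{\tau_1}^\tau T\Big|\prec h+\Big(T\int_IE\Big)^{1/2}\qquad\text{for }\tau\in I .
\end{align*}
Integrating in $\tau$ and using $E(\tau_1)\ge0$, we get $Th^2\prec\int_IE$. The same estimate shows $\osc_IE\prec Th+(Th\sup_IE)^{1/2}$, and hence $\sup_IE\prec\inf_IE+Th$. Let $I'$ be the middle half of $I$. By~\eqref{eq:avg}, $\int_{I'}\Xi$ is negligible compared with $\int_{I'}E$. Therefore
\begin{align}\label{eq:wall}
\osc_IE\prec T\sqrt h,\qquad h\big(\sup_IE+Th\big)\prec\int_{I'}\beta y^2\qquad\text{for }T^{-1}\le h\le1 .
\end{align}
It follows that $a\le\nu$ throughout. Otherwise, by~\eqref{eq:start} and the bound on $v$, we would have $a\ge\nu/2$ on an interval of length comparable to $\nu$. On that interval, \eqref{eq:wall} would give $T\nu^{p+1}\prec\int F$, contradicting~\eqref{eq:u}.

\textbf{Step 5: a single contact with the wall.} A \emph{contact} is the closure of a connected component of the set of times between $s_*$ and $s^*$ at which $a>0$. Outside contacts, $F=0$. Inside a contact, $\ddot a\le\Lambda$.

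Let $I$ be a subinterval of a contact, with length $h>0$ and $A:=\max_Ia$. Suppose that
\begin{align}\label{eq:deep}
A\ge4\Lambda h^2 ,
\end{align}
which forces $h\le1$. From $a\ge0$ and $\ddot a\le\Lambda$ we get $a\ge A/4-\Lambda h^2/8\ge A/8$ and $|\dot a|\lesssim A/h$ on $I'$. By~\eqref{eq:u}, $\int_{I'}F\prec\min(1,A/h)$. Now~\eqref{eq:wall} yields the first of the estimates
\begin{align}\label{eq:contact}
A^{p-1}h\big(\sup_IE+Th\big)\prec\min(1,A/h),\qquad\int_IF+\sup_I|\dot u|\prec A/h .
\end{align}
For $h<1/T$, it follows directly from $E\prec T$. The second estimate follows from the first, from $F\lesssim A^{p-1}E$ and from~\eqref{eq:u}.

Call a contact \emph{fast} if $|\dot u(\tau)|\ge\nu$ at one of its times $\tau$, and \emph{slow} otherwise. In a fast contact, let an interval $I\ni\tau$ grow continuously. Condition~\eqref{eq:deep} holds when $I$ is small. As long as it holds, \eqref{eq:contact} gives $\nu h\prec A$ and $T\nu^{p-2}h^{p+1}\prec1$. Then $h\le\nu^{50}$, and so~\eqref{eq:deep} is strict. By continuity, \eqref{eq:deep} and~\eqref{eq:contact} hold for the entire fast contact $I=[\tau_1,\tau_2]$, and its length is at most $\nu^{50}$.

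If $\tau_1>s_*$, then $a(\tau_1)=0$ and $A\le|\dot u(\tau_1)|h+\Lambda h^2/2$. Hence $\nu\prec A/h\le2|\dot u(\tau_1)|$. By~\eqref{eq:contact},
\begin{align}\label{eq:bad}
\int_IF|\dot u|\prec\dot u(\tau_1)^2\lesssim H_+(\tau_1).
\end{align}
Moreover, $\ddot u\ge-\Lambda$ implies
\begin{align}\label{eq:flight}
u>0\quad\text{on }[\tau_1-3\nu^2,\tau_1)\cap[s_*,+\infty).
\end{align}
Thus there are $\lesssim\nu^{-2}$ fast contacts per unit of time.

Call a fast contact \emph{good} if $E(\tau_1)\ge\nu^{20}T$, and \emph{bad} otherwise. By~\eqref{eq:start} and~\eqref{eq:wall}, a bad contact has $\tau_1-3\nu^2>s_*$. For a good contact, \eqref{eq:wall} and~\eqref{eq:contact} give
\begin{align*}
\osc_IE\prec\nu^{25}T,\qquad\int_I|\dot\omega|\lesssim A^{p-1}h\prec(\nu^{20}T)^{-1}.
\end{align*}
Since $F\dot u=-(E-\Xi)\frac d{ds}\log\omega$ and $\omega\ge1$, we conclude with~\eqref{eq:avg} that
\begin{align}\label{eq:good}
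\Big(\int_{\tau_1}^\tau F\dot u-(E\log\omega)(\tau_1)\Big)^+\prec\nu^5\qquad\text{for all }\tau\in I .
\end{align}
The term $(E\log\omega)(\tau_1)$ vanishes unless $\tau_1=s_*$, in which case it is $\lesssim\nu$.

\textbf{Step 6: bad contacts are rare.} The reason is that the time of a contact is known in advance. Consider the deterministic grid $s_{i+1}=s_i+\nu(s_i)^2$, and let $(\mathcal F_s)$ be the filtration of $B$. From the state at time $s_i$, and with the same $B$, run the system~\eqref{eq:resc} for the decoupled objective $f_0(x)+\frac12y^2$. Given $\mathcal F_{s_i}$, its $x$-component is deterministic. Hence the first time $\tau^i\ge s_i$ at which it has $u\le0$ is $\mathcal F_{s_i}$-measurable. Let $\mathcal B_i\in\mathcal F_{s_{i+2}}$ be the event that $\tau^i\in[s_{i+1},s_{i+2})$ and that the decoupled system has $\frac12(w^2+\beta y^2)<\nu^{20}T$ at time $\tau^i$.

Given $\mathcal F_{s_i}$, the pair $(y,w)$ of the decoupled system is Gaussian. The conditional variance $\mathcal V:=\Var w+(\beta+1)\Var y$ satisfies $\dot{\mathcal V}\ge8\delta T-2\delta\mathcal V$. At any time in $[s_{i+1},s_{i+2})$, one of $w$ and $\sqrt\beta\,y$ therefore has conditional variance $\gtrsim\nu^2T$. Bounding the Gaussian density gives
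\begin{align*}
\mathbb P(\mathcal B_i\,|\,\mathcal F_{s_i})\lesssim(\nu^{20}/\nu^2)^{1/2}=\nu^9 .
\end{align*}
An interval $[n,n+2/\nu(n)]$ contains $\lesssim\nu^{-3}$ grid points. The probability that $N'$ of the corresponding events occur, with indices of equal parity, is $\lesssim\nu(n)^{6N'}$. This is summable over the integers $n$ if $N'$ is large.

By~\eqref{eq:flight} and uniqueness of solutions, a bad contact starting in $[s_{i+1},s_{i+2})$ forces $\mathcal B_i$, and different bad contacts give different indices. By the Borel--Cantelli lemma, there is a constant $N$ such that, a.s.\ for all large $s$, at most $N$ bad contacts start in $[s,s+1/\nu(s)]$.

\textbf{Step 7: conclusion.} Integrate~\eqref{eq:H} from $s_*$ to $\tau$ with the weight $\exp(-c_1(\tau-\cdot))$, and use~\eqref{eq:start} and $a\le\nu$. The term $F\dot u$ is estimated according to the type of contact. By~\eqref{eq:u}, slow contacts contribute $\prec\nu$ per unit of time. By~\eqref{eq:good}, good contacts contribute $\prec\nu^{-2}\nu^5$ per unit of time, apart from one initial term $\lesssim\nu$. Here we have frozen the weight during each good contact, at a cost $\prec\nu^{50}$. For bad contacts we use~\eqref{eq:bad}. Since $H_+\le1$, those starting before $\tau-\log^2\tau$ contribute $\prec\nu$ in total. Hence
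\begin{align*}
H_+(\tau)\prec\nu+\sum_{\tau_1}H_+(\tau_1),
\end{align*}
where the sum is over the starting times of bad contacts in $[\tau-\log^2\tau,\tau)$.

Substitute this inequality into itself. By Step 6, each sum has at most $N$ terms. The substitution ends after at most $N$ rounds, because $(N+1)\log^2\tau$ is much smaller than $1/\nu$. Therefore $H_+\prec\nu$ up to time $s^*$. If $s_*$ is large enough, this forces $s^*=+\infty$, and then $H_+\to0$.
\end{proof}

We can now answer the question from the introduction. Fix $\delta$, $r$ and a nonempty closed convex set $S$. Call a point $\bar x$ \emph{attainable} within a class of diffusion terms if $X(t)\to\bar x$ strongly with positive probability for some $\sigma$ in the class, some initial data, and some $f$ satisfying~\eqref{A} with $\argmin f=S$.

\begin{thm}\label{thm:class}
\begin{enumerate}[(i)]
\item Let $S\subset\HH=\R^d$ be compact or polyhedral. Within the square-integrable diffusion terms, the set of attainable points is
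\begin{align*}
\begin{cases}
\{x^*\}&\text{if }r\le\frac23\text{ or }S\text{ has an interior point},\\
\{x\in S:\Gamma(x)<+\infty\}&\text{otherwise}.
\end{cases}
\end{align*}
The second set is all of $S$ if $S$ is compact.
\item Let $\dim S^\perp=\infty$ and $0\le\theta<+\infty$. Within the diffusion terms with $\Theta(\sigma)\le\theta$, the set of attainable points is $\{x\in S:\Gamma(x)\le\theta\}$.
\end{enumerate}
In both cases, every attainable point is, for suitable $f$ and $\sigma$, the almost sure limit from all initial data.
\end{thm}

\begin{proof}
The point $x^*$ is attained with $\sigma=0$ and $f=\frac12\dist(\cdot,S)^2$, by~\cite[Theorem 3]{ABCR}. All restrictions follow from Theorem~\ref{thm:nec}. Here we use that, for a polyhedron, $\Gamma(x)<+\infty$ holds exactly when $\langle x,d\rangle\ge0$ for all recession directions $d$. For the converse in (i), a convex subset of $\R^d$ without interior points lies in a hyperplane, and for $r>\frac23$ we may take $\mu>\frac12$ in Theorem~\ref{thm:one}. The converse in (ii) is Theorem~\ref{thm:crit}.
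\end{proof}

\begin{rmk}
For example, take $\varepsilon(t)=1/t$ and $S=[0,1]\times\{0\}\subset\R^2$. Then square-integrable noise can make almost every trajectory converge to the minimizer of \emph{maximum} norm. In contrast, if $S$ is affine, as in least squares, Theorem~\ref{thm:nec}(i) excludes a wrong limit for every $\sigma$. Our examples use specially constructed objectives and noise orthogonal to the affine hull of $S$. We do not know whether a wrong limit can occur in finite dimension when $\|\sigma\|_{HS}^2=\mathcal O(\varepsilon^{3/2})$.
\end{rmk}

\appendix
\section{Appendix}

We collect the two probabilistic tools used above.

\begin{thm}[{\cite[Theorem 1.3.9]{Mao}}]\label{thm:RS}
Let $Z=Z_0+A-U+M$ be nonnegative. Here $Z_0\ge0$ is measurable at the initial time, $A$ and $U$ are continuous adapted increasing processes, $M$ is a continuous local martingale, and $A,U,M$ start from $0$. If $A$ has a finite limit a.s., then so do $Z$ and $U$.
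\end{thm}

\begin{lem}\label{lem:mart}
Let $M$ be a continuous local martingale whose quadratic variation satisfies $[M](s)=\mathcal O(s^k)$ a.s.\ for some $k\geq0$. Then there is a constant $C$ such that, a.s.\ for all large $s$ and all $s\le\tau_1\le\tau_2\le2s$,
\begin{align*}
|M(\tau_2)-M(\tau_1)|^2\le C\big([M](\tau_2)-[M](\tau_1)+s^{-2}\big)\log s .
\end{align*}
\end{lem}

\begin{proof}
By the Dambis--Dubins--Schwarz theorem, the increments of $M$ are those of $\tilde B\circ[M]$ for a Brownian motion $\tilde B$. Apply the Gaussian maximal inequality to all intervals with endpoints in a grid of mesh $n^{-2}$ in $[0,n^{k+1}]$. By the Borel--Cantelli lemma, a.s.\ for all large integers $n$ we have $|\tilde B(b)-\tilde B(b')|^2\le C(|b-b'|+n^{-2})\log n$ for all $b,b'\in[0,n^{k+1}]$. Take $n=\lceil s\rceil$.
\end{proof}

\end{document}
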